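\documentclass[preprint, authoryear, 11pt]{elsarticle}

\usepackage{amsmath, amsfonts, amssymb}
\usepackage{fullpage}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newproof{proof}{Proof}

\begin{document}
\title{\textsc{Gaussian Equilibria of Logarithmic Prediction Forums\\ with Normal Signals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Experts who predict repeatedly under a market scoring rule may gain by bluffing or by holding information back. For normal signals and the logarithmic rule, Ban (2018) determined when the first mover of a three-turn game gains by misstating her mean. We ask what is played instead.

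We allow any finite schedule of experts, with signals that arrive over time and are jointly normal with the outcome, with nonsingular covariance. An expert may predict any density, and may attach an unscored public comment. We prove that every such forum, discounted or not, has a Bayes-Nash equilibrium in which experts disclose linear functions of their signals blurred by normal noise, and predict the correct posterior given the disclosures. A finite-dimensional first-order condition characterizes these equilibria. Without comments they survive as $\epsilon$-equilibria.

For two experts with constant-sum rewards, no comments are needed. If, in one such equilibrium, every scored prediction after the first adds information, then \emph{all} Nash equilibria of this game, in arbitrary mixed strategies, have the same joint law of predictions and outcome. We also derive a matrix test for immediate full disclosure, and solve the three-turn game in closed form. The main tool reduces arbitrary distortions of a density to distortions of its mean.
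\end{abstract}

\maketitle

\section{Introduction}

Whoever relies on a public forecast needs to know what it means when the forecasters are strategic.

Think of analysts who take turns revising their estimates of a company's earnings. They draw on overlapping sources, they learn more as the announcement approaches, and they read each other's reports. An analyst who publishes all she knows gets credit for it today. She also hands her rivals the means to interpret their own information.

The standard model of this situation is the logarithmic market scoring rule (LMSR) of \citet{Hanson}. Each expert in turn replaces the public prediction, a probability density, and is paid the resulting increase in its logarithm at the outcome. An expert with one turn does best to tell the truth. An expert with several turns often does not. \citet{Ban} showed that this already happens with normal signals, identified the correlations for which it happens, and proposed to restore truthfulness by discounting later predictions.

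The discount that is needed depends on correlations the organizer may not know, and a steep discount leaves little reward for late information. Many forums will therefore not be truthful. Our aim is to find their equilibria.

\subsection{The Problem with Untruthful Settings}

Showing that truth is not an equilibrium does not tell us what is. Lies will be anticipated, and the answer need not be silence either.

\begin{example}
\label{ex}
The outcome is $X=A+Y+Z$, a sum of independent centered normal variables with variances $14$, $7$ and $1$. Predictions are paid by LMSR.
\begin{itemize}
\item Alice sees $A$ and predicts.
\item Bob sees $B=A+2Y$ and predicts.
\item Alice predicts again, and then $X$ is revealed.
\end{itemize}

Question: What should Alice's first prediction be?

Answer: She should draw a private noise $\zeta\sim N(0,14)$ and predict $N\bigl((A+\zeta)/2,\,15\bigr)$, as if she had seen only $A+\zeta$. Bob then earns $\frac12\log 6.25$. He would earn $\frac12\log 8$ against a truthful Alice and $\frac12\log 6.6$ against a silent one, and his earnings come at her expense.
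\end{example}

Finding the best amount of noise in the example is calculus. Proving that it gives an equilibrium is harder. Alice cannot commit to adding noise. She may also announce a wrong variance, a heavy tail or two modes, and Bob needs a reply to each of these that leaves her no gain. With more experts and more turns, each distortion propagates through all later predictions.

\subsection{Goals of the Analysis}

We look for equilibria with the following traits.
\begin{enumerate}
\item \textsc{Generality}: They should exist for any number of experts, any schedule, and any nonsingular covariance of signals and outcome.
\item \textsc{Unrestricted Deviations}: They should withstand any randomized choice of densities.
\item \textsc{No Retaliation}: They should not rest on a threat to withhold or release information after a deviation.
\item \textsc{Explicitness}: They should be described by finitely many numbers, with a condition that can be checked.
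\end{enumerate}

\subsection{Our Results}

Throughout, the schedule is finite, the score is logarithmic, and the signals and the outcome are jointly normal with nonsingular covariance.

\begin{enumerate}
\item \textsc{Existence and characterization}: If experts may attach unscored comments to predictions, there is a Bayes-Nash equilibrium with all four traits (Theorem \ref{main}). Each expert discloses noisy linear functions of her signals, and predicts the posterior given all disclosures so far. A profile of such disclosures is played in an equilibrium of this kind exactly when it meets a first-order condition. Without comments we obtain an $\epsilon$-equilibrium for every $\epsilon>0$ (Proposition \ref{nocomment}).

\item \textsc{Uniqueness}: With two experts and constant-sum rewards, the equilibrium is exact without comments. If its variance falls at every scored turn after the first, then every Nash equilibrium of the comment-free game has the same joint law of predictions and outcome (Theorem \ref{unique}). Here the normality of predictions is a conclusion and not an assumption.

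\item \textsc{Truthfulness}: Immediate full disclosure is played in a Gaussian equilibrium, meaning one of the kind in the first item, iff certain explicit matrices are positive semidefinite (Proposition \ref{test}).

\item \textsc{Alice-Bob-Alice}: We solve the undiscounted constant-sum three-turn game in closed form, when each expert has one signal and Alice's is correlated with both Bob's and the outcome (Proposition \ref{aba}).
\end{enumerate}

Our solution concept is Bayes-Nash equilibrium. We do not claim that play after a zero-probability history is sequentially rational.

\subsection{Related Literature}

\citet{Chen} showed that LMSR is truthful for conditionally independent signals, and that bluffing can pay otherwise. \citet{Gao} showed that independent signals lead to delay. \citet{CW} tied these two extremes to informational substitutes and complements. \citet{Ostrovsky} gave conditions under which information is eventually aggregated in every equilibrium of an infinite game.

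Between the extremes, the closest results concern the three-turn game with finite signals. \citet{KS} compute a near-optimal policy for an Alice who can commit and has a constant number of signal values. \citet{ACWX} extend the algorithms, and show that the optimal commitment yields an $\epsilon$-perfect Bayesian equilibrium without commitment. We borrow from them the constant-sum formulation and the device of hiding a message in low-order digits. For normal signals, \citet{BAM} and \citet{Ban} test truthfulness against misstated means. We know of no earlier construction of LMSR equilibria that covers arbitrary schedules and arbitrary normal correlations.

Linear equilibria are familiar from the different market model of \citet{Kyle}. \citet{FV} study them with several informed traders, and \citet{LOP} with general normal information and one round. \citet{HHL} found that an insider whose trades are published adds normal noise to them. A trader in those models chooses a quantity, whereas our experts choose a density.

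We represent a density by the drift of \citet{Follmer}, which \citet{Lehec} used to prove Gaussian extremal inequalities. Our formula for the expected score is a form of the mismatched estimation identity of \citet{Verdu}. The use of posterior covariances as convex coordinates follows \citet{Tanaka} and \citet{Sayin}. The new step is to use the drift to build a strategy, which answers arbitrary densities over many turns.

Section \ref{formulation} sets up the model. Section \ref{equilibrium} constructs the equilibria and proves uniqueness. Section \ref{truthful} treats truthfulness and the three-turn game, and Section \ref{discussion} concludes. The longer proofs are in the Appendix.

\section{Problem Formulation}
\label{formulation}

\subsection{Basics}

Experts predict a real outcome $X$ at turns $t=1,\ldots,T$. Turn $t$ belongs to expert $i(t)$, and $i(t)\neq i(t+1)$. There are $d\ge1$ real signals. Each is shown privately to one expert before a specified turn of hers. The outcome and the signals are centered and jointly normal, with nonsingular covariance. All this is common knowledge.

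At turn $t$ the expert publishes a \emph{prediction} $p_t$, which is any probability density on $\R$, and a \emph{comment} $u_t\in\R^d$. The comment plays the role of an analyst's report. It is neither verified nor scored. With $p_0$ the prior density of $X$, the turn is paid
\[
\beta_t\log p_t(X)-\alpha_t\log p_{t-1}(X).
\]
The weights are positive, except that we allow $\beta_T=0$, in which case $p_T$ is unscored and disregarded. LMSR has $\alpha_t=\beta_t=1$. The discounting of \citet{Ban} has $\beta_t=k(t)$ and $\alpha_t=k(t-1)$, and that of \citet{Chen} has $\alpha_t=\beta_t$ decreasing geometrically.

A strategy is a Borel function of the expert's signals so far, the public history and her private randomness, with densities regarded as points of $L^1(\R)$. Experts maximize expected total reward.

Since $\nu:=\Var(X\mid\text{all signals})>0$, each \emph{expected score} $\E\log p_t(X)$ is well defined and less than $+\infty$. If some of the expected scores in an expert's reward equal $-\infty$, the earliest one decides: her payoff is $-\infty$ if that prediction is her own, and $+\infty$ otherwise.

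We write $\varphi_v$ for the density of $N(0,v)$, and $h(v)=\frac12\log(2\pi ev)$ for its entropy.

\subsection{Disclosure Plans}

Fix an expert $i$, with turns $t_1<\dots<t_J$. Let $S_j\in\R^{d_j}$ list the signals she holds at turn $t_j$, in order of arrival. By Gram-Schmidt we may assume $\Cov S_J=I$.

A \emph{plan} is a rule that makes the comments
\[
u_{t_j}=L_jS_j+\zeta_j ,
\]
where the $L_j$ are matrices and $(\zeta_1,\ldots,\zeta_J)$ is private centered normal noise, possibly degenerate. Let $C_j=\Cov(S_j\mid u_{t_1},\ldots,u_{t_j})$. It measures what she has not yet disclosed. Silence is $C_j=I$, and \emph{full disclosure} is $C_j=0$ for all $j$.

\begin{lemma}
\label{gauss}
Let $S$ be normal with covariance $\Theta$, and consider observations $LS+\zeta$, with $\zeta$ independent and normal.
\begin{enumerate}[(a)]
\item The conditional covariances of $S$ they produce are exactly the matrices $0\preceq C\preceq\Theta$. Observations of dimension $\dim S$ suffice.
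\item Let $\Theta,\Theta'\succ0$. An observation that produces $C$ when $\Cov S=\Theta$ produces
\[
C\bigl(I+(\Theta'^{-1}-\Theta^{-1})C\bigr)^{-1}
\]
when $\Cov S=\Theta'$. This expression is smooth on a neighborhood of $\{0\preceq C\preceq\Theta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix.
\end{proof}

Applying (a) turn by turn, the sequences $(C_j)$ that plans produce form the compact convex set
\[
\mathcal C_i=\bigl\{(C_1,\ldots,C_J):\ 0\preceq C_j\preceq C_{j-1}\oplus I_{d_j-d_{j-1}}\bigr\},
\]
where $d_0=0$ and $C_0$ is empty.

\subsection{Inferences from Comments}

Suppose every expert follows a plan. Given $u_1,\ldots,u_t$, the outcome is distributed $N(\mu_t,v_t)$, where $\mu_t$ is linear in the comments and $v_t$ is not random.

Let $S^t$ list the signals that each expert held at her latest turn up to $t$. Let $\Theta_t=\Cov S^t$, and let $C^t$ be the block-diagonal matrix of the corresponding $C_j$'s. Write $\E[X\mid S^t]=g_t\cdot S^t$ and $\nu_t=\Var(X\mid S^t)$. If different experts' signals were independent, the comments would leave $S^t$ with covariance $C^t$. So by Lemma \ref{gauss}(b),
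\begin{equation}
\label{vt}
v_t=\nu_t+g_t^{\top}C^t\bigl(I+(\Theta_t^{-1}-I)C^t\bigr)^{-1}g_t .
\end{equation}

\subsection{Maximizing the Reward}

We call a strategy profile \emph{Gaussian} if
\begin{itemize}
\item every expert comments according to a plan, after every history;
\item every $p_t$ is a function of $u_1,\ldots,u_t$ and $p_1,\ldots,p_{t-1}$;
\item when nobody deviates, $p_t=N(\mu_t,v_t)$ almost surely.
\end{itemize}
The first two conditions rule out retaliation: a deviation can change how the public record is read, but not what the others disclose. In a Gaussian profile, expert $i$ earns
\[
\Phi_i=\sum_{t:\,i(t)=i}\bigl[\alpha_t\,h(v_{t-1})-\beta_t\,h(v_t)\bigr].
\]
By \eqref{vt}, this is a smooth function on $\prod_i\mathcal C_i$.

A profile of plans, with covariances $C=(C^{(i)})_i$, is \emph{stationary} if
\begin{equation}
\label{stationary}
\bigl\langle\nabla_i\Phi_i(C),\,C'-C^{(i)}\bigr\rangle\le0\qquad\text{for all $i$ and all }C'\in\mathcal C_i ,
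\end{equation}
where $\nabla_i$ is the gradient in expert $i$'s own covariances. On its face this is a weak requirement. It concerns only infinitesimal changes of plan that everybody understands correctly. We will show that it excludes every deviation.

\section{What Do Experts Predict in Equilibrium?}
\label{equilibrium}

In the next two subsections we fix a stationary profile of plans and one expert $i$, with turns $t_1<\dots<t_J$. Put $a_j=\alpha_{t_j}$ and $b_j=\beta_{t_j}$. Let $N(\bar\mu_j,\bar v_j)$ and $N(\hat\mu_j,\hat v_j)$ be the planned predictions at times $t_j-1$ and $t_j$.

Let $\K$ be the linear span of $X$, the signals and the \emph{other} experts' noises, with inner product $\E[ee']$. Let $N_j\subseteq\K$ be spanned by the others' comments before $t_j$, and let $H_j=N_j+\operatorname{span}S_j$. Thus $H_j$ is what she knows at $t_j$, apart from her private randomness.

\subsection{Distorting the Mean}

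First suppose that she must announce the planned variances, and chooses only the means $y_j$. Then a linear reply deters her.

\begin{proposition}
\label{means}
There are $n_j\in N_j$ and real numbers $c_{jl}$, $l<j$, with the following property. If $y_1,\ldots,y_J$ are square-integrable, and each $y_j$ is orthogonal to $\K\ominus H_j$, then
\begin{equation}
\label{quad}
\sum_j\Bigl[\frac{a_j}{\bar v_j}\,\E\Bigl(X-n_j-\sum_{l<j}c_{jl}y_l\Bigr)^2-\frac{b_j}{\hat v_j}\,\E(X-y_j)^2\Bigr]\le\sum_j(a_j-b_j).
\end{equation}
Moreover, $\bar\mu_j=n_j+\sum_{l<j}c_{jl}\hat\mu_l$.
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

\subsection{Distorting the Whole Distribution}

Now let her predictions $q_1,\ldots,q_J$ be arbitrary densities, where $q_j$ is a function of the variables in $H_j$ and of private randomness. The next theorem is the heart of the paper.

\begin{theorem}
\label{reply}
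There are densities $r_j$, each a Borel function of $n_j$ and $q_1,\ldots,q_{j-1}$, such that:
\begin{enumerate}[(a)]
\item If $q_l=N(y_l,\hat v_l)$ for all $l<j$, then $r_j=N\bigl(n_j+\sum_{l<j}c_{jl}y_l,\ \bar v_j\bigr)$.
\item For every choice of the $q_j$,
\[
\sum_j\bigl[b_j\,\E\log q_j(X)-a_j\,\E\log r_j(X)\bigr]\le\Phi_i .
\]
\item If $v_1>\dots>v_{T-1}$ and equality holds in (b), then every scored $q_j$ is almost surely normal with variance $\hat v_j$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

The idea is that a normal vector is a sum of many small independent copies of itself. Imagine the forum split into such copies. Any density for $X$ then becomes a sequence of predictions, one for each small piece of $X$ given the earlier pieces. In the limit, each of these is normal with the planned variance, and only its mean is distorted. We answer each piece with the linear reply of Proposition \ref{means}, multiply the answers, and average over the imaginary split. The proof carries this out exactly, with a Brownian bridge.

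\subsection{The Equilibrium}

\begin{theorem}
\label{main}
Every forum of Section \ref{formulation} has a stationary profile of plans. For any profile of plans, the following are equivalent.
\begin{enumerate}[(a)]
\item It is stationary.
\item Each expert's plan maximizes $\Phi_i$, given the other plans.
\item It is played in a Gaussian strategy profile that is a Bayes-Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Map $C$ to the point of $\prod_i\mathcal C_i$ nearest to $(C^{(i)}+\nabla_i\Phi_i(C))_i$. By Brouwer's theorem this map has a fixed point, and a fixed point satisfies \eqref{stationary}.

(a)$\Rightarrow$(c). Let everybody comment according to plan. For $t<T$, suppose $t+1$ is the $j$-th turn of expert $i(t+1)$, and let $p_t$ be the reply $r_j$ of Theorem \ref{reply} for that expert. Here $n_j$ is computed as a fixed linear function of the comments of the experts other than $i(t+1)$. Let $p_T=N(\mu_T,v_T)$. Note that for expert $i(1)$ the reply $r_1$ is $p_0$.

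By induction on $t$, Theorem \ref{reply}(a) and the last claim of Proposition \ref{means} give $p_t=N(\mu_t,v_t)$ when nobody deviates. So the profile is Gaussian, and expert $i$ earns $\Phi_i$. Suppose she alone deviates. Everything she has seen by turn $t_j$ is a function of $H_j$ and her private randomness, and the prediction she replaces is $r_j$. By Theorem \ref{reply}(b) she earns at most $\Phi_i$.

(c)$\Rightarrow$(b). Let expert $i$ switch to another plan, with resulting variances $v'_t$, and predict the correct posterior given all comments. Every prediction is then a function of the comments so far. Hence $\E\log p_t(X)\le-h(v'_t)$ for all $t$, with equality at her turns. She therefore earns at least the new value of $\Phi_i$, which cannot exceed her equilibrium payoff.

(b)$\Rightarrow$(a) holds because $\mathcal C_i$ is convex and $\Phi_i$ is smooth.
\qed
\end{proof}

\begin{remark}
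The deviator is not deterred by a deliberate misreading. Suppose she could announce her new strategy and commit to it, while the others kept their plans and predicted the correct public posterior. That posterior scores at least as well as $r_j$, so she would still earn at most $\Phi_i$.
\end{remark}

\subsection{Two Experts}

Call a forum \emph{constant-sum} if it has two experts, $\alpha_t=\beta_{t-1}$ for $t\ge2$, and $\beta_T=0$. The two rewards then add up to $-\alpha_1\log p_0(X)$. Up to a constant, this is LMSR, with or without Ban's discounting, in which the last prediction is taken to be the posterior given all signals. The three-turn game is treated in this way by \citet{Ban} and \citet{ACWX}.

\begin{theorem}
\label{unique}
Consider a constant-sum forum in which no comments are published, and take any stationary profile of plans.
\begin{enumerate}[(a)]
\item The strategies of Theorem \ref{main}, with the comments computed but kept secret, form a Nash equilibrium. Every Nash equilibrium pays expert $i$ exactly $\Phi_i$.
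\item Suppose $v_1>\dots>v_{T-1}$. Then in every Nash equilibrium, $(X,p_1,\ldots,p_{T-1})$ has the same law as $\bigl(X,N(\mu_1,v_1),\ldots,N(\mu_{T-1},v_{T-1})\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

The hypothesis in (b) cannot simply be dropped. Let $X=A+B+Z$ with independent terms, let Alice see $A$ and Bob see $B$, and take five undiscounted turns starting with Alice. Any disclosure by Alice weakly raises Bob's reward, so silence at turns 1 and 3 is optimal for her. Against silence, Bob is indifferent between disclosing at turn 2 and at turn 4. Both profiles are stationary, and they have different $v_2$.

\section{Which Settings Are Truthful, and What Happens in the Others?}
\label{truthful}

\subsection{A Test for Full Disclosure}

Under full disclosure every prediction is its author's true belief, and every signal is published at the first opportunity. For a given expert, let $f_t\in\R^{d_J}$ consist of the entries of $g_t$ that multiply her own signals, padded with zeros. For $j<J$ define
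\[
G_j=\sum_{l\le j}\Bigl[\frac{\beta_{t_l}}{\nu_{t_l}}\,f_{t_l}f_{t_l}^{\top}-\frac{\alpha_{t_{l+1}}}{\nu_{t_{l+1}-1}}\,f_{t_{l+1}-1}f_{t_{l+1}-1}^{\top}\Bigr].
\]
If she is taken at her word, $\frac12z^{\top}G_jz$ is her loss from shifting her signals by $z$ and keeping to that story until turn $t_{j+1}$. These are the only deviations that need checking.

\begin{proposition}
\label{test}
Full disclosure is played in a Gaussian equilibrium iff $G_j\succeq0$ for every expert and every $j<J$.
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

In the undiscounted three-turn game with one signal each, the test reads $f_1^2/\nu_1\ge f_2^2/\nu_2$. This is the criterion of \citet[Proposition 5]{Ban}, which therefore remains sufficient when Alice may announce any density.

\subsection{Alice-Bob-Alice}

Let Alice hold one signal $A$ from the start, correlated with both $X$ and Bob's one signal $B$. After rescaling and changing signs,
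\[
X=\lambda A+e_1,\qquad B=\kappa A+e_2,\qquad \lambda,\kappa>0,
\]
where $A,e_1,e_2$ have unit variance and $A$ is independent of $(e_1,e_2)$. Let $\rho\in(-1,1)$ be the correlation of $e_1$ and $e_2$. If Alice leaves variance $\gamma\in[0,1]$ undisclosed, the remaining correlation of $X$ and $B$ is
\[
\chi(\gamma)=\frac{\rho+\lambda\kappa\gamma}{\sqrt{(1+\lambda^2\gamma)(1+\kappa^2\gamma)}} .
\]

\begin{proposition}
\label{aba}
Let $\gamma^*=\min\{1,\gamma_0\}$, where
\[
\gamma_0=\begin{cases}
-\dfrac{\rho}{\lambda\kappa}&\text{if }\rho<0,\\[2mm]
0&\text{if }0\le\rho\le\dfrac{2\lambda\kappa}{\lambda^2+\kappa^2},\\[2mm]
\dfrac{\rho(\lambda^2+\kappa^2)-2\lambda\kappa}{\lambda\kappa\,(\lambda^2+\kappa^2-2\rho\lambda\kappa)}&\text{otherwise.}
\end{cases}
\]
The undiscounted constant-sum game without comments has an equilibrium in which Alice draws $\zeta\sim N(0,1)$ and first predicts
\[
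N\Bigl(\lambda(1-\gamma^*)A+\lambda\sqrt{\gamma^*(1-\gamma^*)}\,\zeta,\ \ 1+\lambda^2\gamma^*\Bigr).
\]
Bob earns $-\frac12\log(1-\chi(\gamma^*)^2)$ in every equilibrium. If $\chi(\gamma^*)\ne0$, all equilibria have the same law of $(X,p_1,p_2)$, and this play also occurs in an equilibrium of ordinary LMSR without comments.
\end{proposition}

\begin{proof}
Full disclosure maximizes Bob's $\Phi$, and then he earns $h(v_1)-h(v_2)=-\frac12\log(1-\chi(\gamma)^2)$. So Alice's best plan minimizes $|\chi|$. The derivative $\chi'(\gamma)$ has the sign of
\[
2\lambda\kappa-\rho(\lambda^2+\kappa^2)+\lambda\kappa(\lambda^2+\kappa^2-2\rho\lambda\kappa)\,\gamma ,
\]
which increases in $\gamma$. If $\rho<0$, then $\chi$ is increasing and vanishes at $\gamma_0$. If $\rho\ge0$, then $\chi$ is nonnegative, decreases up to $\gamma_0$ and increases afterwards. Hence $\gamma^*$ gives a stationary profile, and Theorem \ref{unique} applies, with $v_1>v_2$ iff $\chi(\gamma^*)\neq0$.

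In that case Bob's mean reveals $B$ to Alice. In ordinary LMSR she can then finish with the posterior given both signals. This adds the largest possible last score to her payoff, and does not affect Bob's.
\qed
\end{proof}

Truthfulness thus fails in two ways. For large $\rho$, Alice holds information back so as to weaken Bob's signal. For $-\lambda\kappa\le\rho<0$, she discloses just enough to make it worthless. Example \ref{ex} has $\lambda^2=7/4$, $\kappa^2=1/2$ and $\rho=\sqrt{7/8}$, so that $\gamma^*=1/2$.

\section{Discussion}
\label{discussion}

\subsection{Conclusions}

In the equilibria we found, an untruthful forum does not mislead its public. Every prediction is a correct posterior, with an accurate variance. The cost of strategic behavior is delay, and \eqref{vt} and \eqref{stationary} measure it.

Three questions remain open. We do not know when these outcomes can be supported by sequentially rational play off the equilibrium path. We prove no uniqueness outside constant-sum forums. We also give no efficient algorithm for finding a stationary profile in general.

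\subsection{A Forum without Comments}

Comments can be hidden inside predictions at an arbitrarily small cost.

\begin{proposition}
\label{nocomment}
Take a stationary profile of plans and $\epsilon>0$. The forum without comments has a strategy profile in which no expert can gain more than $\epsilon$ by deviating, and whose predictions, when nobody deviates, are pointwise within a factor $e^{\epsilon}$ of $N(\mu_t,v_t)$.
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

\subsection{Implementation Notes}

Checking \eqref{stationary} for given plans means maximizing a linear function over each $\mathcal C_i$, which is a semidefinite program. The matrices $G_j$ are linear in the weights. So, for a known covariance, maximizing $k(T)$ over nonincreasing discounts with $k(0)=1$ that pass the test of Proposition \ref{test} is a semidefinite program too. An organizer who finds the result too steep can choose a milder discount, and use Theorem \ref{main} to see what delays it supports.

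\newpage
\appendix

\section{Proof of Lemma \ref{gauss}}

\begin{proof}
(a) The inequalities are clearly necessary. Conversely, choose coordinates on the range of $\Theta$ in which $\Theta=I$ and $C=\operatorname{diag}(\gamma_k)$. Observe $\sqrt{1-\gamma_k}$ times the $k$-th coordinate, plus independent $N(0,\gamma_k)$ noise. This leaves it with variance $\gamma_k$.

(b) The matrix to be inverted has the same determinant as
\[
\bigl(I-C^{1/2}\Theta^{-1}C^{1/2}\bigr)+C^{1/2}\Theta'^{-1}C^{1/2}.
\]
Both summands are positive semidefinite, and the first fixes every null vector of the second. So the determinant is positive, which gives smoothness. If $\Cov\zeta\succ0$, the observation adds $L^{\top}(\Cov\zeta)^{-1}L$ to the inverse covariance under either prior, and the formula follows. In general, add independent $N(0,\delta I)$ noise and let $\delta\downarrow0$.
\qed
\end{proof}

\section{Proof of Proposition \ref{means}}

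\begin{proof}
\emph{Step 1: other plans.} Let the expert use any plan, with resulting variances $v'_t$, and put
\[
\Psi=\sum_j\Bigl[a_j\frac{v'_{t_j-1}}{\bar v_j}-b_j\frac{v'_{t_j}}{\hat v_j}\Bigr].
\]
At her stationary plan, $\Psi=\sum_j(a_j-b_j)$ and $\nabla\Psi=2\nabla_i\Phi_i$. We claim that this plan maximizes $\Psi$.

Let $\Gamma_j$ be the covariance of $S_j$ given \emph{all} comments through turn $t_j$. For $e\in\K$, let $z_e$ be the coefficient vector of $S_j$ in the regression of $e$ on $H_j$. The residual of that regression is independent of $H_j$ and of her noise. Therefore
\begin{align*}
\Var(e\mid u_1,\ldots,u_{t_j})&=\Var(e\mid H_j)+z_e^{\top}\Gamma_jz_e ,\\
\Var(e\mid u_1,\ldots,u_{t_{j+1}-1})&=\min_{n\in N_{j+1}}\Var(e-n\mid u_1,\ldots,u_{t_j}).
\end{align*}
The first expression is affine in $\Gamma_j$, and so the second is concave in $\Gamma_j$. Taking $e=X$ shows that $\Psi$ is concave in $\Gamma=(\Gamma_j)_j$. Taking $e\in\operatorname{span}S_{j+1}$ shows that
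\[
P_{j+1}(\Gamma_j):=\Cov(S_{j+1}\mid u_1,\ldots,u_{t_{j+1}-1})
\]
is concave in the semidefinite order. By Lemma \ref{gauss}(a), the attainable $\Gamma$ are those with $0\preceq\Gamma_j\preceq P_j(\Gamma_{j-1})$, where $P_1=\Cov(S_1\mid N_1)$. They form a convex set.

Since the signals are nonsingular, $\Cov(S_j\mid N_j)\succ0$. Lemma \ref{gauss}(b), with this matrix as $\Theta$ and with $\Theta'=I$, shows that $C_j$ is a smooth function of $\Gamma_j$. So the segment from the stationary $\Gamma$ to any attainable one maps to a smooth curve in $\mathcal C_i$. By \eqref{stationary}, the initial derivative of $\Psi$ along this curve is at most $0$. Concavity along the segment proves the claim.

\emph{Step 2: a reply to each $y$.} Let $K=((n_j),(c_{jl}))$ range over the finite-dimensional space of linear replies. Let $Q_y(K)$ be the left side of \eqref{quad} minus its right side. We show that for each admissible $y$ there is a $K$ with $Q_y(K)\le0$.

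The orthogonal projection $y_j^0$ of $y_j$ on $\K$ lies in $H_j$. Replace $y-y^0$ by a centered normal vector, independent of $\K$, with the same second moments. This does not change $Q_y$. Now, after subtracting an element of $N_j$ from each $y_j$, the $y_j$ are the comments of a plan. Let $K$ give the regression of $X$ on $N_j$ and $y_1,\ldots,y_{j-1}$, for each $j$. Its mean squared error is that plan's $v'_{t_j-1}$, while $\E(X-y_j)^2\ge v'_{t_j}$. By Step 1, $Q_y(K)\le0$.

\emph{Step 3: one reply to all $y$.} We use Theorem 21.3 of \citet{Rockafellar}. For a family of finite convex functions on a Euclidean space with no common direction of recession, it says that either all of them are nonpositive at some common point, or some finite nonnegative combination of them is bounded below by a positive constant.

Each $Q_y$ is convex. When the $y_j$ are independent standard normals, independent of $\K$, $Q_y$ is coercive and so has no direction of recession. A convex combination of $Q_y$'s is again a $Q_y$, obtained by choosing among the $y$'s with an independent lottery. Step 2 thus excludes the second alternative, and some $K$ satisfies \eqref{quad} for all $y$.

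\emph{Step 4.} Apply \eqref{quad} to $y_j=\hat\mu_j$, for which $\E(X-y_j)^2=\hat v_j$. The variable $n_j+\sum_{l<j}c_{jl}\hat\mu_l$ is a function of the comments before $t_j$. Its mean squared error is at least $\bar v_j$, with equality only if it equals $\bar\mu_j$. Since all $a_j>0$, \eqref{quad} forces equality for every $j$.
\qed
\end{proof}

\section{Proof of Theorem \ref{reply}}

We first express a logarithmic score as an integral of squared errors. For $v>0$, a density $q$, $0<s<1$ and $z\in\R$, let
\[
F_v(q;s,z)=\int q(x)\,\frac{\varphi_{(1-s)v}(x-z)}{\varphi_v(x)}\,dx,
\qquad
w_v(q;s,z)=v\,\partial_z\log F_v(q;s,z).
\]
This $w_v$ is F\"ollmer's drift. We have
\[
\varphi_{sv}(z)\,F_v(q;s,z)=\int q(x)\,\varphi_{s(1-s)v}(z-sx)\,dx .
\]
So $F_v$ is positive and smooth in $(s,z)$, and it solves $\partial_sF+\frac v2\partial_z^2F=0$. The same identity and characteristic functions show that, for any one $s$,
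\begin{equation}
\label{constant}
w_v(q;s,\cdot)\equiv y\quad\Longleftrightarrow\quad q=N(y,v).
\end{equation}

For continuous paths $\theta$ on $(0,1)$ and $\xi$ on $[0,1]$, put
\[
\ell_v(\theta,\xi)=\liminf_{m\to\infty}\frac1v\int_{1/m}^{1-1/m}\Bigl(\theta_s\,d\xi_s-\tfrac12\theta_s^2\,ds\Bigr).
\]
We use the pathwise integral of \citet{Karandikar}. It is a single Borel function of the two paths, and it agrees almost surely with the It\^o integral for every probability measure and filtration under which $\xi$ is a semimartingale and $\theta$ is adapted.

\begin{lemma}
\label{drift}
Let $\mathcal A$ be a $\sigma$-field. Let $Y=Y_0+\varepsilon$, where $Y_0\in L^2(\mathcal A)$ and $\varepsilon\sim N(0,\nu)$ is independent of $\mathcal A$, with $\nu>0$. Let $W$ be a Brownian bridge with $\Var W_s=s(1-s)v$, independent of $\mathcal A$ and $Y$. Put
\[
\xi_s=W_s+sY,\qquad D_s=Y-\frac{W_s}{1-s}.
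\]
Call $\theta$ a \emph{drift} if it is continuous on $(0,1)$, is adapted to $\mathcal G_s=\mathcal A\vee\sigma(\xi_{s'}:s'\le s)$, and has $\E\int_0^1\theta_s^2\,ds<\infty$.
\begin{enumerate}[(i)]
\item For every drift $\theta$, the variable $\ell_v(\theta,\xi)$ is integrable, and
\[
\E\bigl[\log\varphi_v(Y)+\ell_v(\theta,\xi)\bigr]
=-h(v)-\frac12\lim_{m\to\infty}\int_{1/m}^{1-1/m}\Bigl[\frac{\E(D_s-\theta_s)^2}{v}-\frac1{1-s}\Bigr]ds .
\]
\item If $q$ is an $\mathcal A$-measurable density with $\E\log q(Y)>-\infty$, then $w_s=w_v(q;s,\xi_s)$ is a drift, and almost surely
\[
\log q(Y)=\log\varphi_v(Y)+\ell_v(w,\xi).
\]
\item No other drift satisfies the identity in (ii).
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbb P$ be the given measure, and let $\mathbb P_0$ be the equivalent measure with density $\varphi_v(Y)/\varphi_\nu(Y-Y_0)$. Under $\mathbb P_0$, $\xi$ is a Brownian motion of variance $v$, independent of $\mathcal A$. For an $\mathcal A$-measurable density $q$,
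\[
M^q_s:=F_v(q;s,\xi_s)=\E_0\bigl[q(Y)/\varphi_v(Y)\mid\mathcal G_s\bigr].
\]
This martingale tends to $1$ as $s\downarrow0$ and to $q(Y)/\varphi_v(Y)$ as $s\uparrow1$. By It\^o's formula,
\begin{equation}
\label{ito}
d\log M^q_s=\frac1v\Bigl(w_s\,d\xi_s-\tfrac12w_s^2\,ds\Bigr).
\end{equation}
This proves the identity in (ii).

For the true conditional density $p=N(Y_0,\nu)$, $M^p$ is the density process of $\mathbb P$ with respect to $\mathbb P_0$. Its $w$ is
\[
w^\circ_s=Y_0+\frac{(\nu-v)(\xi_s-sY_0)}{s\nu+(1-s)v},
\]
which is a drift. By Girsanov's theorem, $\xi^\circ=\xi-\int w^\circ ds$ is a Brownian motion of variance $v$ under $\mathbb P$.

(i) Write $d\xi=d\xi^\circ+w^\circ ds$. By the It\^o isometry and Cauchy-Schwarz, the integrals defining $\ell_v(\theta,\xi)$ converge almost surely and in $L^1$. To compute their means, use the larger filtration generated by $\mathcal A$, $Y$ and the past of $W$. In it, $\xi-\int D\,ds$ is a Brownian motion. So the $m$-th integral has mean
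\[
\frac1v\int_{1/m}^{1-1/m}\E\bigl[\theta_sD_s-\tfrac12\theta_s^2\bigr]ds
=\frac1{2v}\int_{1/m}^{1-1/m}\bigl[\E D_s^2-\E(D_s-\theta_s)^2\bigr]ds .
\]
Now substitute $\E D_s^2=\E Y^2+\frac{v}{1-s}-v$, and add $\E\log\varphi_v(Y)=-\frac12\log(2\pi v)-\E Y^2/(2v)$.

(ii) It remains to bound $\E\int w^2ds$. Let $\mathbb Q$ have density $q(Y)/\varphi_v(Y)$ with respect to $\mathbb P_0$. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $\Delta=-h(\nu)-\E\log q(Y)<\infty$. Take $0<s<s'<1$, and a stopping time $\tau\in[s,s']$ for which $\int_s^\tau(w^\circ-w)^2$ is bounded. By \eqref{ito},
\[
\log\frac{M^p_\tau}{M^q_\tau}-\log\frac{M^p_s}{M^q_s}
=\frac1v\int_s^\tau(w^\circ-w)\,d\xi^\circ+\frac1{2v}\int_s^\tau(w^\circ-w)^2 .
\]
The means of the two logarithms are the relative entropies on $\mathcal G_\tau$ and $\mathcal G_s$, so both lie in $[0,\Delta]$. Hence $\E\int_s^\tau(w^\circ-w)^2\le2v\Delta$. Monotone convergence gives the same bound over $(0,1)$, and so $w$ is a drift.

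(iii) Let the drift $\theta$ satisfy the identity. Under $\mathbb P_0$, the stochastic exponential of $\frac1v\int\theta\,d\xi$ is a nonnegative supermartingale that starts at $1$. Its terminal value $q(Y)/\varphi_v(Y)$ has mean $1$. It is therefore a martingale, and equals $M^q$. The difference of the two logarithms has zero quadratic variation, so $\theta=w$.
\qed
\end{proof}

We now prove the theorem.

\begin{proof}
\emph{The reply.} Let $W^e$ be Brownian bridges that depend linearly on $e$, for $e$ in the span of $\K$ and the expert's planned noise, with
\[
\E\,W^e_sW^{e'}_{s'}=(\min\{s,s'\}-ss')\,\E[ee'] .
\]
They are jointly normal and independent of everything in the game. Given the value of $n_j$, densities $q_1,\ldots,q_{j-1}$ and a number $x$, define
\begin{align*}
\xi^l_s&=W_s^{X-\hat\mu_l}+sx, & w^l_s&=w_{\hat v_l}(q_l;s,\xi^l_s),\\
\eta^j_s&=W_s^{X-\bar\mu_j}+s(x-n_j), & \theta^j_s&=\sum_{l<j}c_{jl}\,w^l_s,
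\end{align*}
and
\[
R_j(x)=\varphi_{\bar v_j}(x-n_j)\,\exp\ell_{\bar v_j}(\theta^j,\eta^j).
\]

We claim that $\int\E_WR_j(x)\,dx\le1$, where $\E_W$ averages over the bridges. Note that
\begin{equation}
\label{split}
\xi^l_s=\eta^j_s+W_s^{\bar\mu_j-\hat\mu_l}+sn_j .
\end{equation}
For $l<j$, the variable $\bar\mu_j-\hat\mu_l$ is linear in the planned comments before $t_j$, and so is orthogonal to $X-\bar\mu_j$. The bridges $W^{\bar\mu_j-\hat\mu_l}$, $l<j$, are therefore independent of $W^{X-\bar\mu_j}$. Condition on them, and draw $x$ independently from $N(n_j,\bar v_j)$. Then $\eta^j$ is a Brownian motion of variance $\bar v_j$, and by \eqref{split} $\theta^j$ is adapted to it. Stochastic exponentials have mean at most $1$, and Fatou's lemma gives the claim.

Let $r_j$ be $\E_WR_j$ plus the multiple of $\varphi_1$ that makes the total mass $1$. It is a Borel function of $n_j,q_1,\ldots,q_{j-1}$.

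\emph{Part (a).} By \eqref{constant}, $\theta^j$ is the constant $\theta=\sum_{l<j}c_{jl}y_l$. Then $\ell_{\bar v_j}(\theta^j,\eta^j)=(\theta(x-n_j)-\theta^2/2)/\bar v_j$, and $R_j(x)=\varphi_{\bar v_j}(x-n_j-\theta)$.

\emph{Part (b).} From now on $x=X$. If $b_J=0$, replace $q_J$ by $\varphi_1$, which changes nothing. Let $\mathcal A$ be generated by all signals and all private randomness.

If $q_l$ has finite expected score, Lemma \ref{drift}(ii), with $Y=X$, shows that $w^l$ is a drift for $\xi^l$. Suppose this holds for all $l<j$. Then by \eqref{split}, $\theta^j$ is a drift for $\eta^j$, where now $Y=X-n_j$ and $\mathcal A$ is enlarged by the bridges $W^{\bar\mu_j-\hat\mu_l}$. By Jensen's inequality and Lemma \ref{drift}(i),
\begin{equation}
\label{jensen}
\E\log r_j(X)\ge\E\log R_j(X)>-\infty .
\end{equation}
So the earliest infinite expected score, if there is one, is her own, and then her payoff is $-\infty$. We may thus assume that all expected scores are finite.

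Fix $s\in(0,1)$. For $e\in\K$ and $j\le J$, define
\[
\tilde e=\sqrt{1-s}\,\Bigl(e-\frac{W^e_s}{1-s}\Bigr),
\qquad
\tilde y_j=\sqrt{1-s}\,\Bigl(w^j_s-\frac{W_s^{\hat\mu_j}}{1-s}\Bigr).
\]
The map $e\mapsto\tilde e$ is linear and preserves variances, so its image is a copy of the Gaussian space $\K$. For almost every $s$, the $\tilde y_j$ are square-integrable.

We check that $\tilde y$ is admissible for Proposition \ref{means} in this copy. Let $e\in\K\ominus H_j$. The variable $\tilde y_j$ is a function of her private randomness and of
\[
H_j,\qquad W_s^{\hat\mu_j},\qquad W^X_s+sX .
\]
Now $\tilde e$ is uncorrelated with $H_j$. It is uncorrelated with $W_s^{\hat\mu_j}$, because $\E[e\hat\mu_j]=0$. Finally,
\[
\E\bigl[\tilde e\,(W^X_s+sX)\bigr]=\sqrt{1-s}\,\bigl(s\,\E[eX]-s\,\E[eX]\bigr)=0 .
\]
These variables are jointly normal and independent of her private randomness. So $\tilde e$ is independent of $\tilde y_j$, and in particular orthogonal to it.

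Let $D^j$ and $\bar D^j$ be the processes $D$ of Lemma \ref{drift} for $\xi^j$ and $\eta^j$. Since $\bar\mu_j=n_j+\sum_{l<j}c_{jl}\hat\mu_l$, linearity of $W$ gives
\[
\sqrt{1-s}\,(D^j_s-w^j_s)=\tilde X-\tilde y_j,
\qquad
\sqrt{1-s}\,(\bar D^j_s-\theta^j_s)=\tilde X-\tilde n_j-\sum_{l<j}c_{jl}\tilde y_l .
\]
Inequality \eqref{quad} therefore says that, for almost every $s$,
\[
\Lambda(s):=\sum_j\Bigl\{a_j\Bigl[\frac{\E(\bar D^j_s-\theta^j_s)^2}{\bar v_j}-\frac1{1-s}\Bigr]-b_j\Bigl[\frac{\E(D^j_s-w^j_s)^2}{\hat v_j}-\frac1{1-s}\Bigr]\Bigr\}\le0 .
\]
By \eqref{jensen} and Lemma \ref{drift}, her payoff is at most
\[
\sum_j\bigl[b_j\,\E\log q_j(X)-a_j\,\E\log R_j(X)\bigr]
=\Phi_i+\frac12\lim_{m\to\infty}\int_{1/m}^{1-1/m}\Lambda(s)\,ds\le\Phi_i .
\]

\emph{Part (c).} Equality in (b) forces equality in \eqref{jensen} for every $j$. By strict concavity of the logarithm, $R_j(X)=r_j(X)$ almost surely. Apply Lemma \ref{drift}(ii) and (iii) to $\eta^j$ and the density $r_j(\cdot+n_j)$. Together with \eqref{split}, they give, at $s=\frac12$,
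\[
\sum_{l<j}c_{jl}\,w_{\hat v_l}\bigl(q_l;\,s,\ \eta^j_s+W_s^{\bar\mu_j-\hat\mu_l}+sn_j\bigr)
=w_{\bar v_j}\bigl(r_j(\cdot+n_j);\,s,\,\eta^j_s\bigr).
\]
The vector $(W_s^{\bar\mu_j-\hat\mu_l})_{l<j}$ is independent of everything else in this equation. It is also nonsingular: $\hat\mu_1,\ldots,\hat\mu_{j-1},\bar\mu_j$ is a martingale whose increments have positive variances, because $v_1>\dots>v_{T-1}$ and $t_j-1>t_{j-1}$.

So, almost surely, the left side is constant as a function of this vector on all of $\R^{j-1}$, by continuity. Each summand depends on a different coordinate, and so each is constant. By \eqref{constant}, $q_l$ is normal with variance $\hat v_l$ whenever some $c_{jl}\neq0$.

If $c_{jl}=0$ for all $j>l$, then $q_l$ enters no reply. When $b_l>0$, equality in (b) then requires $q_l$ to be the posterior given $H_l$, since otherwise substituting that posterior would violate (b). This posterior is normal, with variance $\Var(X\mid H_l)$. The planned predictions also attain equality, so this variance is $\hat v_l$.
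\qed
\end{proof}

\section{Proof of Theorem \ref{unique}}

\begin{proof}
(a) Call the experts Alice and Bob. In the profile of Theorem \ref{main}, each scored prediction of Alice is a reply to Bob. It uses only her own comments and his predictions. The same holds for Bob. So the profile defines strategies $\sigma_A^*,\sigma_B^*$ of the game without comments, and by Theorem \ref{reply}(b) each holds the opponent to at most $\Phi_i$.

The two payoffs either add up to $\Phi_A+\Phi_B$, or are $+\infty$ and $-\infty$. Hence the game has a value. Its Nash equilibria are exactly the pairs of \emph{optimal} strategies, meaning those that guarantee their owner $\Phi_i$.

(b) \emph{Step 1: in every equilibrium $(\sigma_A,\sigma_B)$, each $p_t$ with $t<T$ is the conditional density of $X$ given $p_1,\ldots,p_t$.} Let $\pi(p_1,\ldots,p_t)$ be that density, and say turn $t$ is Bob's. Let $\sigma'_B$ follow $\sigma_B$, except that it publishes $\pi(p_1,\ldots,p_t)$ at turn $t$ and continues as if it had published $p_t$. Let $\sigma'_A$ follow $\sigma_A$, except that it treats $p_t$ as if it were $\pi(p_1,\ldots,p_t)$.

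The plays of $(\sigma_A,\sigma'_B)$ and $(\sigma'_A,\sigma_B)$ differ only at turn $t$. In the second, Bob earns at least $\Phi_B$, as $\sigma_B$ is optimal. If $\pi\ne p_t$ with positive probability, he earns more than $\Phi_B$ in the first, because the logarithmic rule is strictly proper. This contradicts the optimality of $\sigma_A$.

\emph{Step 2: an equilibrium in which $p_t=N(y_t,v_t)$ for all $t<T$ has the claimed law.} By Step 1, $X-y_t$ is $N(0,v_t)$ and independent of $y_1,\ldots,y_t$. Write $X-y_{t-1}=(y_t-y_{t-1})+(X-y_t)$, with $y_0=0$, and take characteristic functions conditional on $y_1,\ldots,y_{t-1}$. It follows that $y_t-y_{t-1}$ is $N(0,v_{t-1}-v_t)$ and independent of the past. This determines the joint law of $X$ and the $y_t$. Let $\mathcal L_t$ be the resulting law of $(p_1,\ldots,p_t)$.

\emph{Step 3.} Let $(\sigma_A,\sigma_B)$ be any equilibrium. Then $(\sigma_A,\sigma_B^*)$ is one too, and in it Alice attains equality in Theorem \ref{reply}(b). By Theorem \ref{reply}(c) her predictions are normal with the planned variances, and by Theorem \ref{reply}(a) so are Bob's. By Step 2 the predictions have the laws $\mathcal L_t$. The same is true under $(\sigma_A^*,\sigma_B)$.

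\emph{Step 4.} Replace the joint law of the two experts' signals by the product of its two marginals. The two laws are equivalent, being nonsingular normal. So, under any pair of strategies, the law of the predictions changes to an equivalent one.

Under the product law, the two experts' private data, including their randomness, are independent. They remain conditionally independent after each prediction, since a prediction depends only on the history and on its author's data. By induction, the conditional law of an expert's data given the history can be computed from her own strategy alone. So can the conditional law of her next prediction. Write $\Pi_t$ for this kernel at turn $t$, computed from $\sigma_A$ or $\sigma_B$ according to whose turn it is.

Apply Step 3 to the mixed pair that contains the strategy in question. It shows that $\mathcal L_{t-1}\otimes\Pi_t$ is equivalent to $\mathcal L_t$. By induction on $t$, the law of $(p_1,\ldots,p_t)$ under $(\sigma_A,\sigma_B)$ is equivalent to $\mathcal L_t$. This holds under the product law, and hence under the true one. So every $p_t$, $t<T$, is almost surely normal with variance $v_t$, and Step 2 completes the proof.
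\qed
\end{proof}

\section{Proof of Proposition \ref{test}}

\begin{proof}
By Theorem \ref{main}, we must decide when $C=0$ is stationary. Fix an expert, and pad her $C_j$ with zeros to size $d_J$. Put $G_0=0$ and $G_J=G_{J-1}+\beta_{t_J}f_{t_J}f_{t_J}^{\top}/\nu_{t_J}$. By \eqref{vt}, when the others disclose fully and $t_j$ is her latest turn up to $t$,
\[
v_t=\nu_t+f_t^{\top}C_jf_t+O(\|C_j\|^2).
\]
So her part of \eqref{stationary} says that, on all of $\mathcal C_i$,
\begin{equation}
\label{abel}
\sum_{j\le J}\langle G_j-G_{j-1},C_j\rangle
=\sum_{j<J}\langle G_j,C_j-C_{j+1}\rangle+\langle G_J,C_J\rangle\ge0 .
\end{equation}

Suppose $G_j\succeq0$ for all $j<J$. Then $G_J\succeq0$ too. Each $G_j$ is supported on the first $d_j$ coordinates, and on those coordinates $C_{j+1}\preceq C_j$. So \eqref{abel} holds.

Conversely, fix $j<J$ and $z\in\R^{d_J}$, and let $z_l$ consist of the first $d_l$ entries of $z$. Consider the plan that draws a single $\zeta\sim N(0,\delta)$, comments $S_l+\zeta z_l$ for $l\le j$, and comments $S_l$ afterwards. It has $C_l=\delta z_lz_l^{\top}/(1+\delta|z_l|^2)$ for $l\le j$, and $C_l=0$ afterwards. The left side of \eqref{abel} is then $\delta z^{\top}G_jz+O(\delta^2)$, so $z^{\top}G_jz\ge0$.
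\qed
\end{proof}

\section{Proof of Proposition \ref{nocomment}}

\begin{proof}
Let $\psi(x)=\frac12+\frac1\pi\arctan x$, and let $\delta>0$. Multiply a density $p$ by $e^{z\psi}$ and normalize, for $z\in[0,\delta]$. The result $p'$ is pointwise within a factor $e^{\delta}$ of $p$, and $\int\psi p'$ is continuous and strictly increasing in $z$.

Fix a Borel injection of the pairs $(p,u)$ into $\{0,1\}^{\mathbb N}$. To publish $(p,u)$, take the first finite decimal string ending in $9$ all of whose continuations lie in the range of $\int\psi p'$. Append the code of $(p,u)$ to it, and publish the $p'$ for which $\int\psi p'$ is this number.

A published $p'$ is \emph{read} as $(p,u)$ if the decimal expansion of $\int\psi p'$ has a last $9$, followed by the code of $(p,u)$, and $p'$ is within a factor $e^{\delta}$ of $p$. Otherwise it is read as $(p',0)$.

Let each expert apply her strategy from Theorem \ref{main} to the history as read, and publish the encoding of her action. Reading turns any deviation into a deviation in the forum with comments, and changes each score by at most $\delta$. So no deviation gains more than $2\delta\sum_t(\alpha_t+\beta_t)$. Take $\delta$ small enough.
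\qed
\end{proof}

\end{document}
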